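# The Statistical Price of Competing for Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters who share a platform obtain subjects by outbidding one another. If a rival's bid reflects what it knows about a subject, then the subjects an experimenter loses are not a random sample. We determine what this costs. When $k$ experimenters with comparable budgets compete for $m<k$ positions on each of $n$ anonymous subjects, the minimax squared error for the average treatment effect has order $(k/n)^{2m/(2m+1)}$ at every equilibrium of the first-price or all-pay auction. This holds however large the budgets are, and although every experimenter randomizes correctly. With one position, the root-$n$ rate of a randomized trial becomes a cube-root rate. The barrier is a property of the market: under any bid distributions, at most $m$ experimenters can improve on the exponent. We also show how a platform can remove it. Reporting the minimum winning bid restores the rate $k/n$ when $m\ge2$, and gives the sharp rate $(k/n)\log(n/k)$ when $m=1$.

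## 1 Introduction

A randomized trial with $n$ subjects estimates an average effect to within about $n^{-1/2}$. This guarantee presumes that the experimenter can reach a representative sample. On an advertising platform, subjects are sold at auction, and the other bidders may be running trials of their own.

Stoica, Nastl and Hardt (2024) introduced a game for this situation. Treatment administrators (admins) spend budgets on subject slots and receive ranks. Each then estimates the effect its treatment would have at the top rank. In their model, ranks are allocated before subjects are drawn. Competition therefore changes the number and the ranks of an admin's subjects, but never their type.

In a real auction, bidders see the subject first. An advertiser can randomize its own bids, but it cannot verify that its rivals randomize theirs. It may be outbid precisely on the users who would respond most to its ad. Its protection is to place some bids so high that they almost never lose. But those bids displace the other advertisers, who need the same protection. This raises the question:

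> *How accurately can competing experimenters learn their effects when each can rely only on its own randomization?*

### 1.1 Our contribution

We answer this question up to constant factors for auctions that rank by bid. The table gives the squared error of the worst-off admin when subjects are anonymous and budgets are comparable. Each admin can secure the stated rate unilaterally, and no profile of strategies improves on it for all admins.

| What an admin knows | $m=1$ | $m\ge2$ |
|---|---|---|
| Rivals' bids are unrelated to subjects | $k/n$ | $k/n$ |
| Only its own rank | $(k/n)^{2/3}$ | $(k/n)^{2m/(2m+1)}$ |
| Its rank and the minimum winning bid | $(k/n)\log(n/k)$ | $k/n$ |

The middle row is our main result. Its exponent is the one for nonparametric regression with $m$ derivatives, yet the model contains no smoothness or tail assumption. The bid distributions are chosen by the players, and the exponent comes from the number of positions. An additional position improves the exponent however heavily its effect is discounted.

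The technical core is a formula for the minimax error of an admin under arbitrary bid distributions (Theorem 3.1). Observed ranks carry information about rivals' bids, and one might hope to use it to correct for selection. We construct treatment effects for which this information cancels exactly. The formula gives a tractable game, which has an equilibrium in closed form.

We also let admins distinguish slots, so that they could divide the subjects among themselves and achieve $k/n$. With one position, every such division unravels in the all-pay version of the tractable game. In each equilibrium, all but an $O((k/n)^{1/3})$ fraction of the slots receive no bid, in expectation. With two or more positions, efficient and inefficient equilibria coexist. Stoica et al. ask about auction-based allocation rules and about the price of anarchy, and our results address both questions for rivals who may be informed.

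### 1.2 Related work

The closest work is Stoica et al. (2024). We take from it the estimand, the known position discounts, and the method of replacing the error by an objective that matches it up to constants. Their allocation rule is a lottery that is independent of the subject, so our results do not contradict theirs.

Waisman, Nair and Carrion (2019) observe that randomizing one's own bid does not by itself identify the average effect when competing bids depend on outcomes. They assume conditional independence. Wen et al. (2025, 2026) study the regret of one bidder who learns a treatment effect. The 2025 paper obtains $\widetilde O(T^{2/3})$ regret from win/loss feedback under unconfoundedness, where the difficulty is learning the distribution of competing bids. In our model that distribution is known. Cesa-Bianchi et al. (2024) study how auction transparency affects one bidder's regret. Waisman, Sahni, Nair and Lin (2019) study parallel experiments in which a rival's treatment changes the effect being measured.

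For a single admin, our problem is one of identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998). Rates in such problems depend on exogenous tails (Khan and Tamer, 2010). Our estimator follows this literature, and our bias bound is that of Manski (1989). Roth and Schoenebeck (2012) and Chen et al. (2018) use random offers and inverse probability weights to buy data whose cost is correlated with its content. We use that idea when prices are reported. Harding et al. (2026) give minimax designs for one analyst who buys from biased sources. In these works the selection mechanism is given. Here it is produced by other experimenters who are trying to overcome it.

Our equilibrium constructions make payoffs linear in the bid, as in General Lotto games (Myerson, 1993; Hart, 2008). The support argument and the asymmetric equilibrium in Theorem 2.5 adapt ideas from all-pay auctions (Baye et al., 1996; Barut and Kovenock, 1998).

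## 2 Games and objectives

There are $k$ admins, $n$ subject slots, and $m<k$ positions in each slot. The game has three ingredients.

- **Strategies.** In slot $i$, admin $a$ bids $X_{a,i}\sim F_{a,i}$, where $F_{a,i}$ is a distribution on $[0,\infty)$. Bids are independent across admins and slots, and the distributions are commonly known. A bid of $0$ means staying out. An ad is eligible for only a fraction $p\in(0,1)$ of the traffic, so we require $\mathbb P(X_{a,i}>0)\le p$. A strategy is *stationary* if $F_{a,i}$ does not depend on $i$. Stationary strategies model anonymous subjects.
- **Allocation.** Positive bids are sorted in decreasing order, with ties broken by a fixed priority. The first $m$ receive ranks $1,\dots,m$. All other admins are *unranked*.
- **Payments.** Under the *all-pay* rule every bid is paid, as in Stoica et al. Under the *first-price* rule only ranked bids are paid. A profile is *feasible* if the expected total payment of each admin $a$ is at most its budget $B_a>0$. We assume $\max_aB_a\le\beta\min_aB_a$.

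### 2.1 Objective design

Fix an admin $a$. Subject $i$ has a baseline $W_i$ and a treatment effect $D_i$, drawn from an unknown population on $[-1,1]^2$. The admin observes its bid, its rank $r_i\in[m]\cup\{\emptyset\}$, a treatment indicator $T_i\sim\mathrm{Ber}(1/2)$, and
$$Y_i=W_i+\alpha_{r_i}D_iT_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2).$$
The discounts $\alpha_1=1$ and $\alpha_2,\dots,\alpha_m\in(0,1]$ are known, and $\alpha_\emptyset=0$. The estimand is $\tau=\mathbb E D_i$, the average effect at the top rank.

Let $\omega_i$ be the vector of rival bids, with law $Q_i=\bigotimes_{b\ne a}F_{b,i}$. An *instance* consists of a population and, for each slot, a joint law of the subject and $\omega_i$ with the prescribed marginals. Slots are independent. The admin's own bid, $T_i$ and $\varepsilon_i$ are independent of each other and of $(W_i,D_i,\omega_i)$. Thus the admin knows how often rivals place each bid, but not on whom.

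**Estimation error objective.** In the game $\mathcal G_{\rm MSE}$, admin $a$ minimizes
$$R_a(F)=\inf_{\hat\tau}\ \sup_{\text{instances}}\ \mathbb E(\hat\tau-\tau)^2 .$$

**Resolution objective.** For $x>0$, let $\ell_{a,i}(x)$ be the probability that at least $m$ rivals outrank the bid $x$ in slot $i$. Set $\ell_{a,i}(0)=1$. At level $\delta\in(0,1]$, we call $(1-\ell_{a,i}(x)/\delta)_+$ the *worth* of the bid. Define
$$S_a(\delta)=\sum_{i=1}^n\mathbb E\Big(1-\frac{\ell_{a,i}(X_{a,i})}{\delta}\Big)_+,\qquad \delta_a=\min\{\delta\in(0,1]:\delta^2S_a(\delta)\ge1\},$$
with $\delta_a=1$ if the set is empty. The function $S_a$ is continuous and nondecreasing, so $\delta_a^2S_a(\delta_a)=1$ whenever $\delta_a<1$. We call $\delta_a$ the *resolution* of admin $a$. In the game $\mathcal G_{\rm RES}$, each admin minimizes its resolution. Theorem 3.1 shows that $R_a\asymp\delta_a^2$ in every profile.

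**Definition 2.1.** Let $K\ge1$. A feasible profile $F$ is a *$K$-equilibrium* of $\mathcal G_{\rm MSE}$ if $R_a(F)\le K\,R_a(F_a',F_{-a})$ for every admin $a$ and every strategy $F'_a$ that keeps $a$ within its budget. The case $K=1$ is Nash equilibrium.

Throughout, $c$ and $C$ denote positive constants that depend only on $m,p,\sigma,\min_{r\le m}\alpha_r,\beta$ and, where it appears, $K$. The symbol $\asymp$ hides such constants. We assume that $n/k$ exceeds such a constant.

### 2.2 Main results

**Theorem 2.2 (Equilibrium error).** *Consider stationary strategies under either payment rule. Every $K$-equilibrium of $\mathcal G_{\rm MSE}$ satisfies*
$$c\Big(\frac kn\Big)^{\frac{2m}{2m+1}}\ \le\ \Big(\frac1k\sum_{a}\frac1{R_a}\Big)^{-1}\ \le\ \max_aR_a\ \le\ C\Big(\frac kn\Big)^{\frac{2m}{2m+1}}.$$
*In particular, for fixed $k$, every admin has error of order $n^{-2m/(2m+1)}$. There is a constant $K_0$ such that a $K_0$-equilibrium always exists.*

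Behind the lower bound is a limit on how many accurate experiments an auction can host. This limit involves neither budgets nor rational play.

**Theorem 2.3 (Capacity).** *In any stationary profile, order the errors as $R_{(1)}\le\dots\le R_{(k)}$. Then*
$$R_{(j)}\ge c\,(j/n)^{2m/(2m+1)}\qquad\text{for all } m<j\le k.$$
*A single feasible stationary profile attains all of these bounds up to a constant.*

The *price* faced by admin $a$ is the $m$-th highest rival bid $P_i$, which is $0$ if fewer than $m$ rivals bid. Let $R_a^{\rm price}$ be the minimax error when the admin also observes $P_i$ whenever it is ranked.

**Theorem 2.4 (Reporting the price).** *Let $\rho=(k/n)\log(n/k)$ if $m=1$, and $\rho=k/n$ if $m\ge2$.*

1. *From any feasible stationary profile, each admin has a stationary deviation within its budget for which $R_a^{\rm price}\le C\rho$.*
2. *Every stationary profile has $\max_aR_a^{\rm price}\ge c\rho$. This remains true if all bids are published.*

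Our last result drops stationarity. We take $\max_aR_a$ as the social cost.

**Theorem 2.5 (Labeled slots).** *Consider arbitrary strategies, the all-pay rule, equal budgets, and $n$ divisible by $k$. The optimal social cost has order $k/n$. Among the Nash equilibria of $\mathcal G_{\rm RES}$:*

1. *The worst has cost of order $(k/n)^{2m/(2m+1)}$. The price of anarchy therefore has order $(n/k)^{1/(2m+1)}$.*
2. *If $m=1$, all have cost of order $(k/n)^{2/3}$, and each slot receives a bid with probability at most $C(k/n)^{1/3}$.*
3. *If $m\ge2$, one has cost of order $k/n$.*

*Proof sketch for Theorem 2.2.* Suppose each admin places its best bids on a fraction $h$ of the slots, which gives variance $1/(nh)$. The admin whose best bids are lowest is shut out whenever $m$ rivals place theirs. This has probability about $(kh)^m$, and the resulting bias cannot be removed. Minimizing $1/(nh)+(kh)^{2m}$ gives the rate. Conversely, any admin can secure this rate by concentrating its budget on few slots. At equilibrium every admin therefore places many high bids, which leaves no room for the others to do much better. Complete proofs are in the Appendix.

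## 3 A causal inference analysis of the resolution objective

This section concerns one admin. Its rivals need not be rational, and need not be experimenters.

**Theorem 3.1 (Minimax error).** *In every profile, stationary or not, $c\,\delta_a^2\le R_a\le C\,\delta_a^2$.*

**Estimator.** Let $V_i=(4T_i-2)Y_i/\alpha_{r_i}$ on ranked slots and $V_i=0$ otherwise. This is the Horvitz–Thompson (1952) score, rescaled to the top rank. With $v=4(4+\sigma^2)/\min_{r\le m}\alpha_r^2$, we have
$$\mathbb E[V_i\mid\text{subject, bids}]=D_i\mathbf 1\{\text{ranked}\},\qquad \mathbb E[V_i^2\mid\text{subject, bids}]\le v\,\mathbf 1\{\text{ranked}\}.\tag{1}$$
When $\delta_a<1$, the upper bound is attained by weighting each slot by the worth of its bid:
$$\hat\tau=\delta_a^2\sum_{i=1}^n\Big(1-\frac{\ell_{a,i}(X_{a,i})}{\delta_a}\Big)_+V_i .\tag{2}$$

### 3.1 An optimality argument

The estimator (2) discards every bid that loses with probability at least $\delta_a$, even when that bid wins the top rank. It uses ranks only for rescaling. The next lemma shows that neither choice costs more than a constant factor.

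Fix a slot. Let $r(x,\omega)=1+\#\{b:\omega_b>x\}$, and set $L_0=\exp((2m+8)/(1-p))$.

**Lemma 3.2.** *Suppose the positive bids have no atoms. For every $\delta\in(0,1/2]$ there is a function $\mu(\omega)$ with $|\mu|\le2mL_0$ and $\mathbb E\mu=\delta$ such that, for every $x>0$,*
$$\mathbb E[\mu\,\mathbf 1\{r(x,\omega)=1\}]=(\delta-\ell(x))_+,\qquad \mathbb E[\mu\,\mathbf 1\{r(x,\omega)=j\}]=0\quad(2\le j\le m).$$

A treatment effect proportional to $\mu$ moves $\tau$ by order $\delta$. Yet it is invisible, at every rank, to every bid with $\ell(x)\ge\delta$.

For intuition, take $m=2$ and raise the effect on subjects for whom two rivals bid high. An admin who bids between those two rivals would notice the change at rank 2. So we also lower the effect where only the higher rival bids, and raise it where only the lower rival bids. The three changes cancel at rank 2 for every bid. For general $m$, a telescoping sum of $2m-1$ terms does the same.

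**Remark 3.3.** The proof of Theorem 3.1 gives three further facts.

1. *Weak confounding suffices.* Restricting to instances with $|\mathbb E[D_i\mid\omega_i]-\tau|\le\kappa$, for any fixed $\kappa\in(0,1]$, changes only the constants.
2. *The cost arises even when no rival targets anyone.* Any confidence interval with 90% coverage on all instances has expected length at least $c\delta_a$ on an instance where bids are independent of subjects. This is a failure of adaptation in the sense of Low (1997).
3. *The hard instances of all admins can hold at once.* In a stationary profile, let each subject carry $k$ independent private signals, and let each admin's signal determine its bid, as in Harsanyi's (1973) reading of mixed strategies. Let the effect of each admin's treatment depend on the signals of the others. Every bid is then a valid randomization for its own study and a confounder for the rest.

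## 4 Nash equilibria for the resolution game

We first state what a budget guarantees. Let $w_a=B_a/\sum_bB_b$ be the budget share of admin $a$.

**Proposition 4.1.** *From any feasible profile, under either payment rule, admin $a$ has a stationary deviation within its budget for which $\delta_a\le C(nw_a)^{-m/(2m+1)}$.*

The deviation uses a single large bid and stays out of most slots. At equilibrium, admins also stay out of most slots, but they randomize the size of their bids. Let $\psi(u)=\mathbb P(\mathrm{Bin}(k-1,u)\ge m)$.

**Proposition 4.2.** *The equation $n\delta^2\int_0^1\psi^{-1}(\delta y)\,dy=1$ has a solution $\delta\asymp(k/n)^{m/(2m+1)}$. Let $\bar x=\delta^2\min_aB_a$, and let every admin use the stationary strategy*
$$\mathbb P(X>x)=\psi^{-1}\big(\delta(1-x/\bar x)_+\big),\qquad x\ge0 .$$
*Every admin then has resolution $\delta$. With equal budgets and the all-pay rule, this profile is an exact Nash equilibrium of $\mathcal G_{\rm RES}$. Under either rule, and for any budgets within a factor $\beta$, it is a $K_0$-equilibrium of $\mathcal G_{\rm MSE}$. Both claims allow non-stationary deviations.*

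For two admins and one position, $\delta=(2/n)^{1/3}$. Each admin bids with probability $\delta$, and its bid is then uniform on $[0,\bar x]$. An arbitrarily small bid would win almost every slot. It would not improve the order of the error, because the few slots it loses may bias the estimate by $\delta$.

## 5 Discussion and future directions

The results show that what a platform reports determines the rate at which its customers can learn. The winner of a single-item second-price auction reads the price from its bill, while the winner of a first-price auction does not. By Theorems 2.3 and 2.4, that one number is worth a polynomial factor in squared error. Larger budgets are no substitute, since only budget shares matter.

Our analysis has several limits. We construct exact equilibria for the resolution objective, but only constant-factor equilibria for the minimax error itself. Theorem 2.2 covers all exact equilibria of $\mathcal G_{\rm MSE}$, but we do not prove that one exists. Theorem 2.5 concerns exact equilibria of $\mathcal G_{\rm RES}$ only. Bidding is non-adaptive, Lemma 3.2 uses $p<1$, and we have not optimized the constants. The upper bounds for $m\ge2$ use independence among rivals' bids.

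Two extensions seem especially worthwhile. A generalized second-price auction reveals the next lower bid, which is in general not the price. Platforms also multiply bids by hidden quality scores, so that an admin's own score becomes a confounder. The equilibrium rate is open in both cases.

## A Appendix

Sections A.3 and A.4 rely only on the tools in A.1. Section A.2 combines their results. We write $u_b(x)=\mathbb P(X_b>x)$ within a slot, and
$$N=n/k,\qquad \theta=N^{-1/(2m+1)}.$$

### A.1 Tools

**Removing atoms.** In lower bounds that do not involve payments, we may assume that positive bids have no atoms. To see this, insert an interval into the bid axis at each of the countably many positive atoms, with summable lengths. Cut each interval into $k$ pieces in priority order, and replace a bid at the atom by a uniform draw from the bidder's piece. The new bid determines the old one. Ranks and loss probabilities are unchanged almost surely, so all $\delta_a$ are unchanged. An instance for the new bids induces one for the old bids, and an estimator for the old bids is an estimator for the new ones. Lower bounds therefore transfer.

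**Two basic bounds.** Suppose the expected number of bids of admin $a$ with loss probability at most $\eta$ is at least $M$. Each such bid is worth at least $1/2$ at every level $\delta\ge2\eta$, so
$$\delta_a\le\max\{2\eta,\sqrt{2/M}\}.\tag{3}$$

Next, let $X_i^{\max}$ be the highest rival bid in slot $i$. Admin $a$ stays out with probability at least $1-p$, independently of its rivals. In that event $X_i^{\max}$ is paid under either rule. Every feasible profile therefore satisfies
$$\frac1n\sum_i\mathbb EX_i^{\max}\le x_0:=\frac{\sum_bB_b}{(1-p)n}.\tag{4}$$

**Lemma A.1.** *Let $Z$ be a sum of $j$ independent Bernoulli variables, and let $H=\mathbb EZ$.*

*(a) $\mathbb P(Z\ge m)\le\mathbb P(Z\ge1)^m$.*

*(b) If all means are at most $p$ and $\mathbb P(Z\ge m)\le1/2$, then $\exp(H/(1-p))\le L_0$ and $\mathbb P(Z=0)\ge1/L_0$.*

*(c) If $j\ge m$ and all means are at least $h$, then $\mathbb P(Z\ge m)\ge(4m)^{-m}\min(1,H)\min(1,jh)^{m-1}$.*

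*Proof.* (a) Reveal the variables in order. Given the index of the $s$-th success, a further success has probability at most $\mathbb P(Z\ge1)$.

(b) If $H>2m+8$, Chebyshev's inequality gives $\mathbb P(Z<m)\le4/H<1/2$, a contradiction. This proves the first claim. The second follows from $1-u\ge\exp(-u/(1-p))$ for $u\le p$.

(c) Split the variables into $m$ groups, each of size at least $j/(2m)$. A group with total mean $y$ contains a success with probability at least $1-e^{-y}\ge\min(1,y)/2$. One group has $y\ge H/m$, and every group has $y\ge jh/(2m)$. Multiply over the groups. ∎

The next lemma is Le Cam's (1973) two-point method. Let $\mathcal F_i$ be generated by what the admin sees of the auction in slot $i$. This may be any function of the bids that includes its own bid and rank.

**Lemma A.2.** *(a) Suppose the functions $\mu_i(\omega_i)\in[-1,1]$ have a common mean $\Delta$, and*
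$$I:=\sum_i\mathbb E\big[\mathbf 1\{\text{ranked in slot } i\}\ \mathbb E[\mu_i\mid\mathcal F_i]^2\big]\le\tfrac12 .$$
*Then the minimax error is at least $\Delta^2/16$.*

*(b) An admin who is ranked on at most $M\ge1$ slots in expectation has minimax error at least $1/(32M)$. Hence in every profile some admin has error at least $1/(32mN)$, even if bids are known to be independent of subjects.*

*Proof.* (a) Take $W_i=0$ and $D_i\in\{-1,1\}$. In the null instance, $D_i$ is a fair sign independent of $\omega_i$. In the alternative, $\mathbb E[D_i\mid\omega_i]=\mu_i(\omega_i)$. In each instance the population is the same in all slots, with $\tau=0$ and $\tau=\Delta$ respectively.

Reveal $D_i$ on ranked slots, which lets the admin simulate $(T_i,Y_i)$. The auction data have the same law in both instances. Given $\mathcal F_i$, the sign $D_i$ has mean $0$ or $\mathbb E[\mu_i\mid\mathcal F_i]$. A sign with mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair sign, so the total divergence is at most $I$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator therefore errs by at least $|\Delta|/2$ with probability at least $1/4$ in one of the two instances.

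(b) Take $\mu_i\equiv(2M)^{-1/2}$. For the last claim, note that at most $mn$ ranks are awarded. ∎

**Lemma A.3.** *Consider the all-pay rule with equal budgets $B$. Let $\delta<1$ and $\bar x=B\delta^2$. Suppose that, for every admin and slot, each bid $x$ has worth at most $x/\bar x$ at level $\delta$, with equality almost surely for the bids placed. If $S_a(\delta)=\delta^{-2}$ for all $a$, then the profile is a Nash equilibrium of $\mathcal G_{\rm RES}$.*

*Proof.* Each admin has resolution $\delta$ and spends $\bar xS_a(\delta)=B$. Any deviation within budget has $S'_a(\delta)\le B/\bar x=\delta^{-2}$. For $\delta'<\delta$, this gives $\delta'^2S'_a(\delta')<1$. ∎

### A.2 Proofs for Section 2 results

Take a stationary profile without positive atoms and an admin with $\delta_a<1$. Define
$$t_a=\inf\{x>0:\ell_a(x)<\delta_a\},\qquad h_a=1/(n\delta_a^2).$$
Almost surely, only bids above $t_a$ have positive worth at level $\delta_a$, and $S_a(\delta_a)=nh_a$. Also $\ell_a(x)<\delta_a$ for every $x>t_a$. Hence
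$$u_a(t_a)\ge h_a,\qquad \mathbb P(\text{at least $m$ rivals of $a$ bid above }t_a)\le\delta_a.\tag{5}$$

**Proof of Theorem 2.3.** Take any $j>m$ admins, and let $\delta$ be their largest resolution. By Theorem 3.1, it suffices to show $\delta\ge c(j/n)^{m/(2m+1)}$. Since $j\le n$, we may assume $\delta<(4m)^{-m}$.

Among these admins, let $a$ have the smallest $t_a$. By (5), each of the other $j-1$ bids above $t_a$ with probability at least $h=1/(n\delta^2)$. Then (5) and Lemma A.1(c) give
$$\delta\ge(4m)^{-m}\min\{1,(j-1)h\}^m.$$
The minimum cannot equal $1$, so $(j-1)h\le4m\delta^{1/m}$. Thus $\delta^{2+1/m}\ge j/(8mn)$, as required.

For attainment, let $\theta_j=(j/n)^{1/(2m+1)}$. Admin $j$ bids $\epsilon/j$ with probability $p\theta_j/j$ and otherwise stays out. Here $\epsilon>0$ is small enough for feasibility. The expected number of higher bids in a slot is at most $\sum_{s<j}\theta_s/s\le(2m+1)\theta_j$. By Lemma A.1(a), the loss probability is at most $C\theta_j^m$. The admin places $np\theta_j/j=p\theta_j^{-2m}$ bids in expectation. So (3) gives $\delta_j\le C\theta_j^m$, and Theorem 3.1 completes the proof. ∎

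**Proof of Theorem 2.2.** Existence follows from Proposition 4.2. Since $w_a\ge1/(\beta k)$, Proposition 4.1 and Theorem 3.1 give $R_a\le C\theta^{2m}$ for every admin at a $K$-equilibrium. This is the upper bound.

By Theorem 3.1 again, there is a constant $C_1\ge1$ with $\delta_b\le C_1\theta^m<1$ for all $b$. Therefore
$$h_b\ge h:=\frac{\theta}{C_1^2k}\quad\text{for all }b,\qquad\text{and}\qquad c\theta\le(k-1)h\le1.$$
Remove atoms, and let $a$ have the smallest $t_a$. Put $H=\sum_{b\ne a}u_b(t_a)$. By (5), $u_b(t_a)\ge h_b$ for every $b$. Then (5) and Lemma A.1(c) give
$$C_1\theta^m\ge\delta_a\ge c\,\theta^{m-1}\min(1,H).$$
As $\theta$ is small, this forces $\sum_{b\neq a}h_b\le H\le C\theta$. Since $H\ge(k-1)h\ge c\theta$, it also gives $\delta_a\ge c\theta^m$, that is, $h_a\le C\theta/k$. Consequently
$$\sum_b\delta_b^{-2}=n\sum_bh_b\le Cn\theta=Ck\,\theta^{-2m}.$$
Theorem 3.1 turns this into the lower bound on the harmonic mean. ∎

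**Proof of Theorem 2.4.** *Part 1.* Let $\gamma=p(1-p)/(2\beta k)$. The admin bids with tail $\pi(x)=\mathbb P(X>x)$, where
$$\pi(x)=\frac{\gamma}{(1+x/x_0)^{3/2}}\quad(m\ge2),\qquad \pi(x)=\frac{\gamma\,\mathbf 1\{x<Nx_0\}}{(1+x/x_0)\log(1+N)}\quad(m=1).$$
In both cases $\pi(0)\le p$, and the expected sum of bids is $n\int_0^\infty\pi\le2n\gamma x_0\le B_a$. Use the estimator
$$\hat\tau=\frac1n\sum_{i:\,\pi(P_i)>0}\frac{V_i}{\pi(P_i)},$$
which needs $P_i$ only on ranked slots. Given the subject and the rival bids, the admin is ranked with probability $\pi(P_i)$ whenever this number is positive. By (1), the bias is at most $\mathbb P(\pi(P)=0)$ in absolute value. The variance is at most $(v/n)\,\mathbb E[\mathbf 1\{\pi(P)>0\}/\pi(P)]$.

If $m\ge2$, there is no bias. By (4), Markov's inequality and Lemma A.1(a), we have $\mathbb P(P>x)\le\min(1,x_0/x)^2$. So $\mathbb E(1+P/x_0)^{3/2}\le C$, and the variance is at most $C/N$.

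If $m=1$, then $\mathbb EP\le x_0$ by (4). The bias is at most $1/N$, and the variance is at most $C\log(1+N)/N$.

*Part 2.* Let all bids be published. For $m\ge2$, apply Lemma A.2(b). Now let $m=1$, remove atoms, and put $s(x)=\sum_bu_b(x)$. If $s(0)\le N^{-1/4}$, some admin bids on at most $N^{3/4}$ slots in expectation, and Lemma A.2(b) again suffices.

Otherwise, set $\eta=(N\log N)^{-1/2}$ and
$$g(x)=\frac{\eta}{s(x)}\,\mathbf 1\{\eta\le s(x)\le N^{-1/4}\},\qquad \lambda=\log\frac{N^{-1/4}}{\eta}\in\big[\tfrac14\log N,\ \log N\big].$$
Note that $0\le g\le1$ and $g(0)=0$. Let $\bar F=\sum_bF_b$, restricted to $(0,\infty)$. Since $s$ is the continuous tail function of $\bar F$, it maps $\bar F$ to Lebesgue measure on $[0,s(0)]$. Therefore
$$\int g\,d\bar F=\eta\lambda,\qquad\int g^2s\,d\bar F=\eta^2\lambda.$$

On $(0,\infty)$, the price faced by admin $a$ has law $\sum_{b\ne a}\prod_{b'\ne a,b}(1-u_{b'})\,dF_b$. Each product lies in $[1/2,1]$ wherever $g>0$. For admin $a$, take $\mu_i=g(P_i)/2$. The quantities in Lemma A.2(a) then satisfy
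$$\Delta_a\ge\frac14\Big(\eta\lambda-\int g\,dF_a\Big),\qquad I_a\le\frac n4\int g^2u_a\,d\bar F.$$
Hence $\sum_aI_a\le n\eta^2\lambda/4\le k/4$. At most one admin has $\int g\,dF_a>\eta\lambda/2$. Among the others, who number at least $k/2$, one has $I_a\le1/2$. Its error is at least $(\eta\lambda/8)^2/16\ge c\log N/N$. ∎

**Proof of Theorem 2.5.** The optimal cost is at least $c/N$ by Lemma A.2(b). To attain it, give each admin $N$ slots of its own, on which it places a small bid with probability $p$. Then apply (3) and Theorem 3.1.

*Part 1.* By Proposition 4.1, every equilibrium has $\delta_{\max}:=\max_a\delta_a\le C\theta^m$. Proposition 4.2 gives an equilibrium of this order. Apply Theorem 3.1.

*Part 2.* Let $m=1$ and fix an equilibrium, so that $\delta_{\max}\le C\theta<p$.

First we show that $S_a(\delta_a)<pn$ for every $a$. Otherwise $a$ bids with probability $p$ in every slot, and almost surely outranks all rivals when it does. Almost every rival bid then has loss probability at least $p$, which contradicts $\delta_{\max}<p$.

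It follows that no admin can save money while keeping $S_a(\delta_a)$ unchanged. Indeed, bidding $x$ with probability $p$ in every slot has total worth tending to $pn$ as $x\to\infty$. An admin with spare budget could mix in this strategy, slot by slot, with a small weight. That would strictly increase $S_a(\delta_a)$ and, by continuity, strictly decrease its resolution. So almost every positive bid $x$ of admin $a$ in slot $i$ satisfies:

- (i) $\ell_{a,i}(x)<\delta_a$, since otherwise the bid could be dropped;
- (ii) $\ell_{a,i}(x)<\mathbb P(\text{some rival of $a$ bids in slot } i)$, since otherwise the bid could be halved at no loss.

Fix a slot that receives a bid with positive probability. Let $z\ge0$ be the smallest point in the closed supports of the admins' positive bids.

No admin has a positive atom at $z$. If some did, the one with the lowest priority would violate (ii). Moreover, $z$ lies in the supports of at least two admins. If it lay in only one, that admin's bids near $z$ would violate (ii).

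For each of these two admins, let $x\downarrow z$ in (i). This shows that some rival of that admin bids with probability at most $\delta_{\max}$. Every admin is a rival of at least one of the two. So the slot receives a bid with probability at most $2\delta_{\max}\le C\theta$.

Finally, the worth of a bid is at most its probability of winning. Hence
$$k\,\delta_{\max}^{-2}\le\sum_aS_a(\delta_a)\le2n\,\delta_{\max},$$
and $\delta_{\max}^3\ge k/(2n)$. Apply Theorem 3.1.

*Part 3.* Let $m\ge2$. For $0<\delta\le p^m$, put $\gamma=\delta/p^{m-1}\le p$ and
$$u(y)=\max\big\{(\delta(1-y))^{1/m},\ p(1-y)^{1/(m-1)}\big\},\qquad0\le y\le1.$$
Then $u$ decreases continuously from $p$ to $0$, and $u^{m-1}\min(u,\gamma)=\delta(1-y)$.

Write $y=x/\bar x$ with $\bar x=B\delta^2$. In each slot, $m$ *leaders* bid with tail $u(y)$, one *guard* bids with tail $\min(u(y),\gamma)$, and all others stay out. The roles rotate cyclically over the slots.

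For $y\le1$, a leader's loss probability is $u^{m-1}\min(u,\gamma)=\delta(1-y)$. Every other admin has loss probability at least $u^m\ge\delta(1-y)$. Equality holds for the guard on its support, where $u\le\gamma$. So every bid is worth at most $x/\bar x$, with equality for the bids placed. Each admin has
$$S_a(\delta)=N\int_0^1\big(mu+\min(u,\gamma)\big)\,dy\ \in\ [\,pN,\ (m+1)N\,],$$
where the lower bound uses $u(y)\ge p(1-y)$ and $m\ge2$.

Along this family of profiles, $\delta^2S_a(\delta)$ is continuous in $\delta$. It tends to $0$ as $\delta\to0$, and it exceeds $1$ at $\delta=p^m$ because $N$ is large. Choose $\delta$ so that it equals $1$. Lemma A.3 gives an equilibrium with $\delta^2\le1/(pN)$, and Theorem 3.1 completes the proof. ∎

### A.3 Proofs for Section 3 results

**Proof of Lemma 3.2.** Let $P(\omega)$ be the price, so that $\ell(x)=Q(P>x)$ for $x>0$. If $Q(P>0)>\delta$, choose $t>0$ with $Q(P>t)=\delta$. Otherwise set $t=0$. Let $A=\{P>t\}$, so that $Q(A)\le\delta\le1/2$.

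*Step 1: construction.* For $\omega\in A$, let $b_1,\dots,b_m$ be the $m$ highest rivals, in decreasing order of bid. Define two families of modified bid vectors:

- for $0\le j\le m-1$, the vector $\phi_j^+(\omega)$ sets the bids of $b_{j+1},\dots,b_{m-1}$ to zero;
- for $1\le j\le m-1$, the vector $\phi_j^-(\omega)$ sets the bids of $b_{j+1},\dots,b_m$ to zero.

In particular, $\phi_{m-1}^+(\omega)=\omega$. Let $\nu_j^\pm$ be the image under $\phi_j^\pm$ of the restriction of $Q$ to $A$. Let $\nu_\circ$ be the point mass of size $\delta-Q(A)$ at the zero vector. Set
$$\nu=\sum_{j=0}^{m-1}\nu_j^+-\sum_{j=1}^{m-1}\nu_j^-+\nu_\circ .$$
This signed measure has total mass $\delta$. We will take $\mu=d\nu/dQ$.

*Step 2: the density is bounded.* Each map $\phi_j^\pm$ sets to zero the bids of some set $J$ of rivals, all of whom bid above $t$. Fix $J$. Restrict $Q$ to the event that all rivals in $J$ bid above $t$, and set their bids to zero. By independence, the image measure equals
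$$\prod_{b\in J}\frac{u_b(t)}{F_b(\{0\})}\ \cdot\ Q\big|_{\{\omega_b=0\ \text{for all}\ b\in J\}}.$$
Sum over $J$, and apply Lemma A.1(b) to the number of rivals above $t$. This gives
$$\nu_j^\pm\le\prod_{b\ne a}\Big(1+\frac{u_b(t)}{1-p}\Big)\,Q\le L_0Q .$$
If $\nu_\circ\ne0$, then $t=0$, and Lemma A.1(b) gives $Q(\omega=0)\ge1/L_0$. So $\nu_\circ\le L_0Q$ as well. There are $2m$ terms in $\nu$. Hence $\mu$ exists and $|\mu|\le2mL_0$.

*Step 3: the ranks cancel.* Fix $x>0$ and $\omega\in A$, ignoring the null event of a tie.

Suppose $x>P(\omega)$. Then $b_m$ does not outrank $x$. So $\phi_j^+(\omega)$ and $\phi_j^-(\omega)$ give the same rank for each $j\ge1$, and these terms cancel. The remaining vector $\phi_0^+(\omega)$ has highest bid $P(\omega)$, and gives rank $1$.

Suppose $x<P(\omega)$. Let $d$ be the number of rivals outside $\{b_1,\dots,b_m\}$ who bid above $x$. Then
$$r(x,\phi_j^+(\omega))=j+d+2,\qquad r(x,\phi_j^-(\omega))=j+d+1.$$
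So $\phi_j^+$ cancels $\phi_{j+1}^-$ for $0\le j\le m-2$. The remaining vector is $\omega$ itself, for which $r(x,\omega)>m$.

The zero vector always gives rank $1$. Integrating over $A$, we find $\nu\{r(x,\cdot)=j\}=0$ for $2\le j\le m$, and
$$\nu\{r(x,\cdot)=1\}=Q(t<P<x)+\delta-Q(A).$$
For $x>t$ this equals $\delta-\ell(x)\ge0$. For $x\le t$ it equals $0$, and in that case $\ell(x)\ge\delta$. ∎

**Proof of Theorem 3.1.** *Upper bound.* If $\delta_a=1$, use $\hat\tau=0$. Otherwise use (2), and let $q_i\in[0,1]$ be the worth of the bid in slot $i$ at level $\delta_a$. Then $\delta_a^2\sum_i\mathbb Eq_i=1$. The admin's bid is independent of the subject and of the rival bids, so (1) gives
$$\big|\mathbb E[V_i\mid X_{a,i}]-\tau\big|\le\ell_{a,i}(X_{a,i}).$$
The right side is below $\delta_a$ whenever $q_i>0$. So the bias is at most $\delta_a$ in absolute value. The variance is at most $\delta_a^4\,v\sum_i\mathbb Eq_i^2\le v\delta_a^2$. Hence $R_a\le(1+v)\delta_a^2$.

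*Lower bound.* Remove atoms and let $\delta=\delta_a/2$. Then $\delta\le1/2$ and $\delta^2S_a(\delta)<1$. In each slot, let $\mu_i$ be the function from Lemma 3.2 divided by $L=2mL_0$. These functions have the common mean $\Delta=\delta/L$.

By Lemma 3.2, only rank $1$ contributes to the quantity $I$ in Lemma A.2(a), and only for bids with $\ell_{a,i}(x)<\delta$. By Lemma A.1(b), such a bid receives rank $1$ with probability at least $1/L_0$. Therefore
$$I\le\frac{L_0}{L^2}\sum_i\mathbb E\big(\delta-\ell_{a,i}(X_{a,i})\big)_+^2\le\frac{L_0}{L^2}\,\delta^2S_a(\delta)\le\frac12 .$$
Lemma A.2(a) gives $R_a\ge\delta_a^2/(64L^2)$. ∎

For Remark 3.3(1), multiply each $\mu_i$ by $\kappa/2$. For Remark 3.3(2), recall that the two instances are within total variation distance $1/2$. Under the null instance, the interval thus contains both $0$ and $\Delta$ with probability at least $0.9+0.4-1=0.3$. For Remark 3.3(3), take the atomless bids as the signals. The alternative instance for admin $a$ prescribes only the conditional law of its own effect given the other signals, so the $k$ instances are compatible.

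### A.4 Proofs for Section 4 results

**Proof of Proposition 4.1.** By (4), at least half of the slots have $\mathbb EX_i^{\max}\le2x_0$. On these slots, Markov's inequality and Lemma A.1(a) give $\ell_{a,i}(x)\le(2x_0/x)^m$.

For $\vartheta\in(0,1]$, let the admin bid $x=\sum_bB_b/(np\vartheta)$ with probability $p\vartheta w_a$ in every slot, and otherwise stay out. The expected sum of its bids is $B_a$. In expectation, at least $np\vartheta w_a/2$ of these bids have loss probability at most $(2p\vartheta/(1-p))^m$. Take $\vartheta=(nw_a)^{-1/(2m+1)}$, so that $n\vartheta w_a=\vartheta^{-2m}$. Then (3) gives $\delta_a\le C\vartheta^m$. ∎

The same strategy justifies the first row of the table in Section 1.1. With $\vartheta=(1-p)/4$, it is ranked on $M\ge cN$ slots in expectation. If bids are independent of subjects, then by (1) the estimator $\sum_iV_i/M$ is unbiased with variance at most $v/M$. Lemma A.2(b) gives the matching lower bound.

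**Proof of Proposition 4.2.** For $u\le1/k$, Lemma A.1(a) and (c) give $(ku/(8m))^m\le\psi(u)\le(ku)^m$. Hence
$$y^{1/m}/k\le\psi^{-1}(y)\le8m\,y^{1/m}/k\qquad\text{for }y\le(8m)^{-m}.$$
The left side of the defining equation is continuous and increasing in $\delta$. By the display, it has order $N\delta^{2+1/m}$ for $\delta\le(8m)^{-m}$. So there is a solution $\delta\asymp\theta^m$. Since $N$ is large, $\delta\le1/2$ and $\psi^{-1}(\delta)\le p$, so the strategy is admissible.

In this profile, $\ell(x)=\delta(1-x/\bar x)_+$ for $x>0$. A bid $x$ is therefore worth $\min(1,x/\bar x)$ at level $\delta$. All bids placed lie in $[0,\bar x]$, so
$$S_a(\delta)=\frac{n\,\mathbb EX}{\bar x}=n\int_0^1\psi^{-1}(\delta y)\,dy=\delta^{-2}.$$
Thus each admin has resolution $\delta$. Its bids sum to $\min_bB_b$ in expectation, so the profile is feasible under both rules. Lemma A.3 proves the claim about exact equilibrium.

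For the remaining claim, Lemma A.1(b) shows that all rivals stay out of a slot with probability at least $1/L_0$. Under either rule, a bid $x$ therefore costs at least $x/L_0$ in expectation. Any deviation within budget then has
$$S'_a(\delta)\le L_0B_a/\bar x\le L_0\beta\,\delta^{-2}.$$
Its resolution is consequently at least $\delta/\sqrt{L_0\beta}$. By Theorem 3.1, the deviation reduces $R_a$ by at most a constant factor $K_0$. ∎
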